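# Optimal error exponents in job cloning below a loss threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A master clones each of $n$ jobs onto $r$ servers, every server holds $k$ jobs, and a random set of servers straggles. We ask how small the probability of losing a fraction $\alpha$ of the jobs can be made, for fixed $k,r$ and $n\to\infty$. When a fraction $s$ of the servers straggles, we determine the best exponent for all $\alpha\le s^r+\varepsilon/\sqrt k$, where $\varepsilon>0$ depends only on $r$ and $s$. A random assignment attains it, and the order $1/\sqrt k$ cannot be improved. Above the mean and within this range, assignments with many short cycles are strictly worse, even when their variance is minimal. For $r=2$, $s=1/2$ and $k\ge3$ we locate the exact end of the range. When servers straggle independently with probability $p$, we obtain the best exponent for every $\alpha<1$, provided $k\ge k_0(r,p,\alpha)$.

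## I. Introduction

Cloning protects a computation against stragglers, since a job is lost only if all its servers fail to respond. Sarmasarkar and Pillai [1] showed that all balanced assignments deliver the same expected number of jobs. They also showed that proximally compact assignments, a generalization of block designs, have the least variance when they exist. They asked what happens for higher moments.

A master that needs most of its jobs cares about the probability of a large loss. This probability is exponentially small, and the variance does not determine its exponent. As in channel coding, a first-moment calculation gives an exponent achieved by a random assignment. The difficulty is the converse, which must rule out every structured design. We prove this converse for every replication number.

## II. Our contributions

a) With a fraction $s$ of stragglers, the random-assignment exponent is optimal for losses up to $s^r+\varepsilon/\sqrt k$ (Theorem 1). Equivalently, in this range every $k$-regular $r$-uniform hypergraph has, to exponential order, at least as many dense vertex subsets of a given size as a random one has in expectation.

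b) Above the mean and within the same range, a positive density of short cycles strictly lowers the exponent (Theorem 2).

c) For $r=2$, $s=1/2$ and $k\ge3$, the range ends exactly at the Kesten–Stigum threshold (Theorem 3).

d) With independent stragglers, we find the optimal exponent on an interval above the mean for every $k$, and at any given $\alpha<1$ for all large $k$ (Theorem 4).

### A. Roadmap

Section IV fixes notation. Section V treats a fixed number of stragglers, Section VI the optimal assignments and the threshold, and Section VII independent stragglers. Complete proofs are in the appendices.

## III. Related work

Variance is the criterion in [1] and in the data placement problem of Bermond et al. [2]. The tail bound of Gavinsky et al. [3] controls the worst assignment under independent stragglers. Our question concerns the best one.

The closest universal lower bound is Ruozzi's theorem [4] that log-supermodular partition functions are at least their Bethe approximations; see also [5]. It bounds exponential moments of the loss under independent stragglers. Such moments see only the convex envelope of the rate function. Normalized per job, they do not distinguish an assignment from two disjoint copies of it, although the tails can differ greatly (Example 1).

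For *random* regular graphs, Gheissari, Perkins and Yap [6] proved that the fixed-magnetization Ising free energy equals its first-moment value up to the reconstruction threshold. Coja-Oghlan et al. [7] treated the antiferromagnet. Our converse concerns tail probabilities in arbitrary regular uniform hypergraphs.

Integrating an inequality between local statistics is in the spirit of the occupancy method [8]. The test function in (2) below is a symmetrized relative entropy, which Külske and Formentin [9] used for reconstruction on trees. The negative half of Theorem 3 uses the non-backtracking statistic familiar from community detection [10].

## IV. Preliminaries and Notation

**Definition 1** ([1]). A *balanced $(n,k,r,c)$ assignment* places $n$ jobs on $c$ servers, with $r$ distinct servers per job and $k$ jobs per server. Thus $nr=kc$.

Fix $k\ge1$ and $r\ge2$. Suppose a uniformly random set of $x$ servers responds. If the master receives $d$ distinct jobs, the loss is $L=n-d$.

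**Definition 2.** Let $0<s<1$ and $x=c-\lfloor sc\rfloor$. For a sequence $\mathbf D$ of balanced assignments with $n\to\infty$, put
$$E(\mathbf D;s,\alpha)=\liminf -\tfrac1n\log\mathbb P(L\ge\alpha n),\qquad E^*(s,\alpha)=\sup_{\mathbf D}E(\mathbf D;s,\alpha).$$

A vector $z\in\{0,1\}^r$ records which servers of a job straggle. Write $|z|=\sum z_u$, $z_S=\prod_{u\in S}z_u$ and $\mathbf 1=(1,\dots,1)$. Let $\beta_s$ be the product law with marginals $s$, and let $\langle\varphi,\pi\rangle=\sum_z\varphi(z)\pi(z)$. Define
$$I(s,\alpha)=\min\{\mathrm{KL}(\pi\|\beta_s):\ \pi\text{ symmetric with marginals }s,\ \pi(\mathbf 1)\ge\alpha\},$$
with $\min\emptyset=\infty$.

For $s^r\le\alpha<s$, the minimizer is the law $\pi^*\propto e^{\lambda z_1\cdots z_r+h|z|}$ with marginals $s$, $\pi^*(\mathbf 1)=\alpha$ and $\lambda\ge0$. Indeed, every feasible $\pi$ satisfies
$$\mathrm{KL}(\pi\|\beta_s)\ge\langle\log(\pi^*/\beta_s),\pi\rangle\ge\mathrm{KL}(\pi^*\|\beta_s).$$
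For $\alpha\ge s^r$, Pinsker's inequality gives
$$I(s,\alpha)\ge2(\alpha-s^r)^2.\tag{1}$$

Write $\partial_u\varphi=\varphi|_{z_u=1}-\varphi|_{z_u=0}$. A function is *supermodular* if $\partial_u\partial_v\varphi\ge0$ for $u\ne v$. A *potential* is a symmetric supermodular function on $\{0,1\}^r$.

We use standard facts about strictly positive laws whose logarithm is supermodular [11], [12]. Their marginals and their conditionals on coordinates are again log-supermodular. Under such a law, increasing functions have nonnegative covariance (FKG). Consequently, the conditional mean of an increasing function increases with the conditioned coordinates.

## V. The exponent for a fixed number of stragglers

**Lemma 1.** There is $C=C(k,r)$ such that, with probability tending to one, a uniformly random balanced assignment satisfies
$$\mathbb P(L\ge\alpha n)\le n^Ce^{-nI(1-x/c,\,\alpha)}$$
simultaneously for all $x$ and $\alpha$. Hence $E^*\ge I$. Moreover, $E^*(s,\alpha)=\infty$ if $\alpha>s^r+\sqrt{r\log2/(2k)}$.

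This standard calculation is in Appendix A. Its last assertion shows that the range in our main theorem has the right order in $k$.

**Theorem 1.** For every $r\ge2$ and $s_0\in(0,1/2]$ there is $\varepsilon>0$ such that, for all $k\ge1$, $s\in[s_0,1-s_0]$ and $\alpha\le s^r+\varepsilon/\sqrt k$,
$$E^*(s,\alpha)=I(s,\alpha).$$

The proof rests on two lemmas. For a potential $\varphi$ and a strictly positive law $T$ on $\{0,1\}^r$, set
$$m_u=T(z_u=1),\quad A_u=\log\mathbb E_T[e^{\partial_u\varphi}\mid z_u=0],\quad B_u=-\log\mathbb E_T[e^{-\partial_u\varphi}\mid z_u=1].$$
Let $\Gamma_u=(k-1)B_u+A_u$ if $m_u\ge s$, and $\Gamma_u=(k-1)A_u+B_u$ otherwise. Write $\operatorname{logit}m=\log\frac m{1-m}$.

**Definition 3.** Let $\tau$ be a symmetric law with marginals $s$. The pair $(\tau,\varphi)$ is *locally Gibbs* if there is a random law $T$ with the following properties.

- Its atoms are bounded away from zero, its distribution is invariant under permuting coordinates, and $\mathbb ET=\tau$.
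- Almost surely, the law $\nu\propto e^{-\varphi}T$ is log-supermodular and $A_u\le B_u$ for all $u$.
- It satisfies
$$\mathbb E\sum_u(m_u-s)(\operatorname{logit}m_u-\Gamma_u)\le0.\tag{2}$$

In the application, $T$ is the law of a job's straggling pattern, under a tilted measure, given all distant servers. The first lemma removes the assignment from the problem.

**Lemma 2.** Let $\mathcal K\ni0$ be a compact convex set of potentials. Let $(\pi_t)_{0\le t\le1}$ be a $C^1$ path of symmetric laws with marginals $s$ and $\pi_0=\beta_s$. Call $(\tau,\varphi)$ *critical at time $t$* if it is locally Gibbs and $\varphi$ maximizes $\langle\cdot,\pi_t-\tau\rangle$ over $\mathcal K$. Suppose that $w$ is integrable and:

1. every pair critical at a time $t\in(0,1)$ has $\langle\varphi,\dot\pi_t\rangle\le w(t)$;
2. every pair critical at time $1$ has $\tau(\mathbf 1)>\alpha$.

Then $E^*(s,\alpha)\le\int_0^1w(t)\,dt$.

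Let $(\cdot,\cdot)$ and $\|\cdot\|$ refer to $L^2(\beta_s)$. The norm of a signed measure is that of its density. Let $\mathcal H$ be the space of symmetric functions orthogonal to $1$ and $|z|$. Let $\bar e_j$ be the projection of $\sum_{|S|=j}z_S$ onto $\mathcal H$. Then $\bar e_2,\dots,\bar e_r$ is a basis of $\mathcal H$, and its nonnegative span $\mathcal C$ consists of potentials. The operator
$$\mathcal N\varphi=\sum_u(z_u-s)\partial_u\varphi$$
is self-adjoint on $\mathcal H$, with eigenvalues $2,\dots,r$.

**Lemma 3.** For every $C_0$ there is $\varepsilon_1=\varepsilon_1(C_0,r,s_0)>0$ such that the following holds for $s\in[s_0,1-s_0]$. Let $(\tau,\varphi)$ be locally Gibbs, with $\varphi\in\mathcal C$ and $\|\varphi\|\le\varepsilon_1/\sqrt k$. Let $\pi_\varphi\propto e^{\varphi+h|z|}$, with $h$ chosen to make the marginals $s$. Then
$$\langle\mathcal N\varphi,\tau-\pi_\varphi\rangle\ge C_0\|\varphi\|^2\|\tau-\pi_\varphi\|.$$

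These lemmas are proved in Appendices B and C.

*Proof sketch of Theorem 1.* We move from $\beta_s$ to the minimizer in $I$ by reversing the noise semigroup generated by $-\mathcal N$ on potentials. Along the way we constrain the average of $z_S$ for every size of $S$, not only the loss. The multiplier $\varphi$ of these constraints depends on the assignment. Lemma 3 shows that its cost in the direction of motion never exceeds the derivative of $\mathrm{KL}(\pi_t\|\beta_s)$. The full proof is in Appendix D.

## VI. Results on optimal assignments and the threshold

### A. Least variance is not enough

**Theorem 2.** In the setting of Theorem 1, let $\alpha>s^r$. Suppose that, for some fixed $g$, a fraction of the jobs bounded away from zero lies on cycles of length at most $g$ in the job–server graphs of $\mathbf D$. Then $E(\mathbf D;s,\alpha)<I(s,\alpha)$.

The proof is in Appendix E. Avoiding short cycles is not sufficient either.

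**Example 1.** Take two disjoint copies of a large assignment in which any two jobs share at most one server. The result is proximally compact, so it has the least variance [1].

The copies have straggler fractions $s+y$ and $s-y$ with probability $e^{-O(cy^2)-o(n)}$. The fraction lost then concentrates at a value of at least $s^r+\binom r2s^{r-2}y^2$. At $\alpha=s^r+\varepsilon/\sqrt k$ the exponent is therefore $O(k^{-3/2})$ as $k\to\infty$. By (1), the optimum is at least $2\varepsilon^2/k$.

### B. An exact threshold

**Theorem 3.** Let $r=2$, $s=1/2$, $k\ge3$ and $\alpha=(1+\zeta)/4$ with $0\le\zeta<1$, so that $I(s,\alpha)=\int_0^\zeta\operatorname{artanh}t\,dt$. Then $E^*=I$ if $\zeta<1/\sqrt{k-1}$, and $E^*>I$ if $\zeta>1/\sqrt{k-1}$.

The proof is in Appendix F.

## VII. A random number of stragglers

Now let servers straggle independently with probability $p\in(0,1)$. Define $E^*_p(\alpha)$ for this model as in Definition 2.

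**Theorem 4.** Fix $r\ge2$, $p$ and $\alpha_1\in(p^r,1)$. There is $\varepsilon'>0$ such that
$$E_p^*(\alpha)=\min_s\Big\{\frac rk\,\mathrm{KL}(s\|p)+I(s,\alpha)\Big\}$$
whenever $\alpha\in[p^r,\alpha_1]$ and $\operatorname{logit}(\alpha^{1/r})-\operatorname{logit}p\le\varepsilon'\sqrt k$. A random assignment attains this exponent.

Thus the formula holds on a nontrivial interval above $p^r$ for every $k$, and on all of $[p^r,\alpha_1]$ for $k\ge k_0(r,p,\alpha_1)$. Below $p^r$ the exponent is zero. The proof is in Appendix G.

## VIII. Conclusion

In the ranges above, no design improves on the error exponent of a random assignment. We have not made $\varepsilon$ explicit or uniform as $s$ approaches $0$ or $1$. We also leave open the exact threshold for general $(r,s)$, and the exponent between that threshold and the point where it becomes infinite.

## Appendix

### A. Proof of Lemma 1

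Match the $rn$ job slots uniformly to the $kc$ server slots. The probability that no job meets a server twice tends to $e^{-(k-1)(r-1)/2}$ [13]. On that event the assignment is uniform.

Fix a straggler set of size $s'c$. The straggling indicators of the job slots are independent Bernoulli$(s')$ variables conditioned on having sum $s'rn$. The conditioning event has probability at least $1/(rn+1)$. By the method of types, and since symmetrizing a type cannot increase its divergence, this set loses at least $\alpha n$ jobs with probability at most
$$(rn+1)(n+1)^{2^r}e^{-nI(s',\alpha)}.\tag{3}$$
Apply Markov's inequality and a union bound over $x$ and $\lceil\alpha n\rceil$. Lower semicontinuity of $I$ then gives $E^*\ge I$.

For a given assignment, a nonzero tail probability is at least $2^{-c}$. The last assertion now follows from (1). ∎

### B. Proof of Lemma 2

Let $X_u$ indicate that server $u$ straggles, and let $X_e$ be the pattern at job $e$.

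**Step 1: one server.** Consider the Gibbs law proportional to
$$\exp\Big(\sum_e\varphi(X_e)+h'\sum_vX_v\Big),\tag{4}$$
possibly with some servers fixed. Suppose $u$ and all servers sharing a job with it are free. Let $m=\mathbb P(X_u=1)$, and let $U$ be the set of the $k$ jobs at $u$. For $S\subseteq U$ put
$$F(S)=\log\mathbb E\Big[\exp\sum_{e\in S}\partial_u\varphi(X_e)\ \Big|\ X_u=0\Big].$$

For $e\notin S$ we have $F(S\cup\{e\})-F(S)=\log\mathbb E_S\exp\partial_u\varphi(X_e)$. Here $\mathbb E_S$ refers to (4) with $X_u$ read as $1$ in the jobs of $S$ and as $0$ in the others. This law is log-supermodular and each $\partial_u\varphi(X_e)$ is increasing. By FKG, the increment increases with $S$.

The extreme increments, at $S=\emptyset$ and $S=U\setminus\{e\}$, are the quantities $A_u$ and $B_u$ for the law of $X_e$. Call them $A^e\le B^e$. Also $F(U)=\operatorname{logit}m-h'$. Adding the jobs one at a time, with a given job $f$ last or first, gives
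$$B^f+\sum_{e\ne f}A^e\le\operatorname{logit}m-h'\le A^f+\sum_{e\ne f}B^e.$$
Average over $f$. For any value of $s$ we obtain
$$\frac1k\sum_{e\in U}(m-s)(\operatorname{logit}m-h'-\Gamma^e)\le0.\tag{5}$$

**Step 2: a rate function.** Fix $\mathbf D$ and let the $X_u$ be independent Bernoulli$(s)$. Let $\tau_X$ be the empirical law of the patterns $X_e$, symmetrized over coordinates. Its marginals equal $|X|/c$.

Since $\tau_X$ takes values in a compact simplex, along a subsequence it satisfies a large deviation principle at speed $n$ [14, Lemma 4.1.23]. Let $R\ge0$ be the lower semicontinuous rate function. Chebyshev's inequality gives $R(\beta_s)=0$.

If $\tau$ has marginals $s$ and $\tau(\mathbf 1)>\alpha$, then
$$E(\mathbf D;s,\alpha)\le R(\tau).\tag{6}$$
Indeed, for small $\eta$ there are at least $\binom c{\lfloor sc\rfloor}e^{-n(R(\tau)+O(\eta))}$ vectors $X$ with $\|\tau_X-\tau\|<\eta$. Changing $O(\eta c)$ coordinates makes $|X|=\lfloor sc\rfloor$ and keeps $L\ge\alpha n$. This map is at most $e^{O(n\eta\log(1/\eta))}$-to-one. Let $\eta\to0$.

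**Step 3: a penalized problem.** For $\eta>0$ define
$$G_\eta(\vartheta)=\max_{\varphi\in\mathcal K,\,h\in\mathbb R}\big\{\langle\varphi+h|z|,\vartheta\rangle-\eta\|\varphi\|^2-\eta h^2\big\},$$
$$V_\eta(t)=\min_\tau\{R(\tau)+G_\eta(\pi_t-\tau)\}.$$
We have $G_\eta\ge0$. The maximizer is unique and continuous in $\vartheta$, so $G_\eta$ is $C^1$ with gradient $\varphi+h|z|$.

For each $t$, choose a minimizer $\tau_\eta$ and let $(\varphi_\eta,h_\eta)$ be the corresponding maximizer. Since $\langle|z|,\pi_t\rangle$ is constant, $V_\eta$ is Lipschitz uniformly in $\eta$. Moreover $V_\eta(0)=0$, and $V_\eta'(t)=\langle\varphi_\eta,\dot\pi_t\rangle$ wherever the derivative exists.

Step 4 shows that every limit point of $(\tau_\eta,\varphi_\eta)$ as $\eta\to0$ is critical at time $t$. Granting this, take $\eta=1,\frac12,\frac13,\dots$. Fatou's lemma gives $\limsup V_\eta(1)\le\int w$. A limit point at time $1$ therefore has $R(\tau)\le\int w$ and $\tau(\mathbf 1)>\alpha$, and (6) finishes the proof.

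**Step 4: limit points are critical.** Let $s_\eta$ be the marginal of $\tau_\eta$. Then $r^2(s-s_\eta)^2/(4\eta)\le V_\eta(t)=O(1)$, so $s_\eta\to s$. The maximizing property of $\varphi$ follows by letting $\eta\to0$ in that of $\varphi_\eta$. It remains to construct $T$.

Fix $\eta$. Let $\mu$ be the law of $X$ reweighted by
$$\exp\big(-nG_\eta(\pi_t-\tau_X)-n\|\tau_X-\tau_\eta\|^2\big).$$
The tilted rate function has the unique minimizer $\tau_\eta$, so $\tau_X\to\tau_\eta$ in $\mu$-probability. Changing boundedly many coordinates moves $\tau_X$ by $O(1/n)$, so we may expand the weight to first order. Hence, uniformly over sets of bounded size, the conditional law on the set given its complement differs from (4) by $o(1)$ in probability. The parameters in (4) are $\varphi_\eta$ and $h'=kh_\eta+\operatorname{logit}s$.

Call two servers adjacent if they share a job. For $u\in e$, let $P^\rho_{e,u}$ be the conditional law of $X_e$ under $\mu$, given the servers at distance greater than $\rho$ from $u$. Let $a_\rho$ be the mean of its squared Euclidean norm, averaged over incident pairs $(e,u)$. Then $a_\rho\in[0,1]$ is nonincreasing in $\rho$. So for every $N$, some $\rho\in(N,2N]$ has $a_{\rho-1}-a_{\rho+1}\le2/N$.

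For $u,v\in e$, the ball of radius $\rho$ about $v$ lies between the balls of radii $\rho-1$ and $\rho+1$ about $u$. Orthogonality of martingale increments gives
$$\mathbb E|P^\rho_{e,v}-P^{\rho+1}_{e,u}|^2\le\mathbb E|P^{\rho-1}_{e,u}|^2-\mathbb E|P^{\rho+1}_{e,u}|^2.$$
Thus, on average over $e$, the $r$ laws $P^\rho_{e,v}$ agree up to mean square error $O(1/N)$.

Now sample $X\sim\mu$, a uniform job $e$, and a uniform ordering of its servers. Take the law (4) on the ball of radius $\rho$ about the first server, with boundary values $X$. Let $T$ be its marginal on $e$. Then $\nu$ is the marginal of the same Gibbs law with the term of $e$ deleted, so it is log-supermodular.

Take subsequential weak limits as $n\to\infty$ and then $N\to\infty$. The limit has mean $\tau_\eta$, and it is permutation invariant by the preceding paragraph. Step 1 gives $A_u\le B_u$. Averaging (5) with $s_\eta$ in place of $s$ gives (2) for $s_\eta$. The term $h'$ drops out because $\mathbb Em_u=s_\eta$.

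Finally, $|\operatorname{logit}m_u-h'|\le k\max|\partial_u\varphi_\eta|$ and $\mathbb Em_u\to s$. So $h'$ stays bounded as $\eta\to0$, and the atoms of $T$ stay bounded away from zero. All the required properties therefore survive a weak limit as $\eta\to0$. ∎

### C. Proof of Lemma 3

In Appendices C and D, implicit constants and $\gamma>0$ depend only on $r$ and $s_0$. Put $\ell=\|\varphi\|$, $\delta_u=m_u-s$ and $\delta_u^\pm=\max(\pm\delta_u,0)$. Let $|\delta|$ be the Euclidean norm. Define
$$W(T)=\sum_u(\delta_u^+B_u-\delta_u^-A_u),\qquad\Psi(T)=\langle\mathcal N\varphi,T\rangle-W(T).$$
Since $A_u\le B_u$, we have $\sum_u\delta_u\Gamma_u\le kW$. Since $\mathbb E\delta_u=0$, inequality (2) gives, for every locally Gibbs pair,
$$k\,\mathbb EW\ge\mathbb E\sum_u\delta_u(\operatorname{logit}m_u-\operatorname{logit}s)\ge4\,\mathbb E|\delta|^2.\tag{7}$$

Let $f_{u,i}=\mathbb E_T[\partial_u\varphi\mid z_u=i]$ and $\omega(m)=\min\{\frac sm,\frac{1-s}{1-m}\}$. Expanding separately for each sign of $\delta_u$ gives
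$$\Psi(T)=\sum_u\Big[\omega(m_u)\operatorname{Cov}_T(z_u,\partial_u\varphi)+\delta_u^+(f_{u,1}-B_u)+\delta_u^-(A_u-f_{u,0})\Big].\tag{8}$$
The first term is nonnegative by FKG, and the others by Jensen's inequality. Thus $\Psi\ge0$.

Let $\kappa=\sum_{u<v}\operatorname{Cov}_\nu(z_u,z_v)$ if $|\delta|\le s_0/2$, and let $\kappa=0$ otherwise. We claim that, for small $\ell$, there are linear maps $\Lambda_1,\Lambda_2$, independent of $T$, such that
$$T=\pi_\varphi+\Lambda_1\delta+O(|\delta|^2+\kappa),\tag{9}$$
$$\Psi(T)\ge\Psi(\pi_\varphi)+\Lambda_2\delta-O(\ell^2|\delta|^2)+\gamma\ell\kappa.\tag{10}$$

**Case 1: $\nu$ is a product law $\nu_q$ with marginals $q$.** Write $T_q\propto e^\varphi\nu_q$. Here
$$A_u=B_u=\log\frac{\mathbb E_{\nu_q}\exp(\varphi|_{z_u=1})}{\mathbb E_{\nu_q}\exp(\varphi|_{z_u=0})}.$$
So $\Psi(T_q)$ is smooth in $(q,\varphi)$ for $q\in[0,1]^r$. It vanishes at $\varphi=0$, and its linear term in $\varphi$ is
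$$\langle\mathcal N\varphi,\nu_q\rangle-\sum_u(q_u-s)\mathbb E_{\nu_q}\partial_u\varphi=0.$$
Hence $\Psi(T_q)$ and its first two derivatives in $q$ are $O(\ell^2)$.

The map $q\mapsto m$ is within $O(\ell)$ of the identity in $C^2$, and $\pi_\varphi$ is the member of this family with $\delta=0$. Taylor's theorem gives (9) and (10), with $\Lambda_1=O(1)$ and $\Lambda_2=O(\ell^2)$. We use these maps in the other cases.

**Case 2: $|\delta|>s_0/2$.** Here (9) is trivial. Inequality (10) follows from $\Psi(T)\ge0$, since $\Psi(\pi_\varphi)$ and $\Lambda_2$ are $O(\ell^2)$.

**Case 3: $|\delta|\le s_0/2$.** The marginals $q=m+O(\ell)$ of $\nu$ are bounded away from $0$ and $1$. For $v\in S$ and $u\notin S$,
$$\operatorname{Cov}_\nu(z_u,z_v)\prod_{i\in S\setminus\{v\}}q_i\ \le\ \operatorname{Cov}_\nu(z_u,z_S)\ \le\ \sum_{i\in S}\operatorname{Cov}_\nu(z_u,z_i).$$
For the lower bound, condition on $z_v$ in the covariance and apply FKG. For the upper bound, note that $\sum_{i\in S}z_i-z_S$ is increasing.

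By induction on $|S|$, the upper bound shows that the means of $z_S$ under $\nu$ and $\nu_q$ differ by $O(\kappa)$. Thus $\nu-\nu_q$ and $T-T_q$ are $O(\kappa)$, and (9) follows from Case 1.

Write $\varphi=\sum\mu_j\bar e_j$, where $\mu_j\ge0$ and $\sum\mu_j\asymp\ell$. The lower bound gives
$$\sum_u\omega(m_u)\operatorname{Cov}_\nu(z_u,\partial_u\varphi)\ge2\gamma\ell\kappa.$$

Now compare (8) at $T$ and at $T_q$. As a function of $\nu$, the difference $\operatorname{Cov}_T(z_u,\partial_u\varphi)-\operatorname{Cov}_\nu(z_u,\partial_u\varphi)$ has size and Lipschitz constant $O(\ell^2)$. So do the Jensen gaps $f_{u,1}-B_u$ and $A_u-f_{u,0}$, because the conditioning events have probabilities bounded below. Also $\operatorname{Cov}_{\nu_q}(z_u,\partial_u\varphi)=0$, and $\omega$ and $\delta^\pm$ are Lipschitz. Therefore
$$\Psi(T)\ge\Psi(T_q)+2\gamma\ell\kappa-O(\ell^2\kappa).$$
The vectors $\delta$ of $T$ and $T_q$ differ by $O(\kappa)$, so Case 1 gives (10) for small $\ell$.

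**Averaging.** The linear terms have mean zero, and $\Psi(\pi_\varphi)=\langle\mathcal N\varphi,\pi_\varphi\rangle$. For small $\varepsilon_1$, inequalities (7) and (10) give
$$\langle\mathcal N\varphi,\tau-\pi_\varphi\rangle\ge\frac2k\,\mathbb E|\delta|^2+\gamma\ell\,\mathbb E\kappa.\tag{11}$$
By (9), $\|\tau-\pi_\varphi\|=O(\mathbb E|\delta|^2+\mathbb E\kappa)$. Since $1/k\ge\ell^2/\varepsilon_1^2$ and $\ell\ge\ell^2/\varepsilon_1$, the lemma follows. ∎

### D. Proof of Theorem 1

The map $\varphi\mapsto\pi_\varphi$ is smooth on $\mathcal H$, and its derivative at $0$ sends $\xi$ to $\xi\beta_s$. So for $\psi,\xi\in\mathcal H$ and small $\varphi$,
$$\langle\psi,D\pi_\varphi[\xi]\rangle=(\psi,\xi)+O(\|\varphi\|\|\psi\|\|\xi\|).\tag{12}$$

Choose $C_0$ large and then $\varepsilon_1$ small. Put $\bar\ell=\varepsilon_1/\sqrt k$ and $\mathcal K=\{\varphi\in\mathcal C:\|\varphi\|\le\bar\ell\}$. For $0\le t\le1$, let $P_t$ substitute $s(1-t)+tz_u$ for each $z_u$ in a multilinear polynomial. This operator preserves nonnegative coefficients, commutes with projection onto $\mathcal H$, and equals $t^{\mathcal N}$ there. Hence it preserves $\mathcal K$.

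By monotonicity in $\alpha$ we may assume $\alpha\ge s^r$. Take $\alpha<\alpha'\le s^r+2\varepsilon/\sqrt k$. By (12), the derivative of $\pi_{\lambda\bar e_r}(\mathbf 1)$ in $\lambda$ is $\|\bar e_r\|^2+O(\lambda)$. So for small $\varepsilon$ there is $\lambda>0$ with
$$\pi_{\lambda\bar e_r}(\mathbf 1)=\alpha',\qquad\|\lambda\bar e_r\|\le\bar\ell/r.$$
Set $\varphi_t=\lambda P_t\bar e_r\in\mathcal K$ and $\pi_t=\pi_{\varphi_t}$. Then $t\dot\varphi_t=\mathcal N\varphi_t$. Because the marginals of $\pi_t$ are constant,
$$w(t):=\langle\varphi_t,\dot\pi_t\rangle=\frac d{dt}\mathrm{KL}(\pi_t\|\beta_s),\qquad\int_0^1w=I(s,\alpha').$$

We check the two hypotheses of Lemma 2. Let $(\tau,\varphi)$ be critical at time $t>0$. Put $\ell=\|\varphi\|$ and $\xi=\varphi_t-\varphi$. Comparing the maximizer $\varphi$ with $\varphi_t$, and with $P_y\varphi$ as $y\uparrow1$, gives
$$\langle\xi,\pi_t-\tau\rangle\le0,\qquad\langle\mathcal N\varphi,\pi_t-\tau\rangle\ge0.$$

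The first inequality and (12) give
$$\tfrac12\|\xi\|^2\le\langle\xi,\pi_t-\pi_\varphi\rangle\le\|\xi\|\,\|\tau-\pi_\varphi\|.$$
The second inequality and Lemma 3 then give
$$\langle\mathcal N\varphi,\pi_t-\pi_\varphi\rangle\ge\langle\mathcal N\varphi,\tau-\pi_\varphi\rangle\ge\tfrac12C_0\ell^2\|\xi\|.\tag{13}$$
Integrating (12) from $\varphi$ to $\varphi_t$, we deduce
$$(\mathcal N\varphi,\xi)\ge\tfrac12C_0\ell^2\|\xi\|-O(\ell^2\|\xi\|+\ell\|\xi\|^2).\tag{14}$$
One more application of (12) yields
$$t\langle\xi,\dot\pi_t\rangle=(\mathcal N\xi,\xi)+(\mathcal N\varphi,\xi)+O(\ell^2\|\xi\|+\|\xi\|^3)\ge\|\xi\|^2.\tag{15}$$
The last step uses (14), $(\mathcal N\xi,\xi)\ge2\|\xi\|^2$, and the choice of $C_0$ and $\varepsilon_1$. Thus $\langle\varphi,\dot\pi_t\rangle\le w(t)$, which is the first hypothesis.

At $t=1$, inequality (14) gives
$$2\ell^2\le(\mathcal N\varphi,\varphi)\le r\ell\|\varphi_1\|+O(\ell\bar\ell^{\,2})\le\ell\bar\ell\,(1+O(\varepsilon_1)).$$
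So $\ell<\bar\ell$, and $\varphi+y\bar e_r\in\mathcal K$ for small $y>0$. Maximality gives $\langle\bar e_r,\pi_1-\tau\rangle\le0$. The two laws have the same marginals, so $\tau(\mathbf 1)\ge\alpha'>\alpha$. This is the second hypothesis.

Lemma 2 gives $E^*(s,\alpha)\le I(s,\alpha')$. Let $\alpha'\downarrow\alpha$ and combine with Lemma 1. ∎

### E. Proof of Theorem 2

Constants here may depend on all the fixed data, but not on $\alpha'$ near $\alpha$. To bound the exponent of a given $\mathbf D$, Lemma 2 needs its hypotheses only for the pairs constructed in Step 4 of its proof. By (15), it suffices to bound $\|\xi\|$ below for these pairs when $t\in[\frac14,\frac34]$.

For such $t$ we have $\partial_u\partial_v\varphi_t\ge\lambda t^2(s(1-t))^{r-2}$. This is bounded below because $\alpha>s^r$. If $\|\xi\|$ is small, then $\partial_u\partial_v\varphi$ and $\ell$ are bounded below too.

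Let $e$ lie on a cycle of length at most $g$. After $e$ is deleted, two of its servers $u,v$ are still joined by a path of length at most $g$. Take a shortest such path. In the Gibbs law defining $\nu$, condition on all servers off the path. The path variables then form a Markov chain with bounded fields and with couplings bounded above and bounded away from zero. So the conditional covariance of $X_u$ and $X_v$ is bounded below. By FKG, the unconditional covariance is at least its mean.

Thus $\sum_{u<v}\operatorname{Cov}_\nu(z_u,z_v)$ is at least a positive constant with probability bounded below, and this survives weak limits. The right side of (11) is therefore bounded below. By (13) it is also $O(\|\xi\|)$. ∎

### F. Proof of Theorem 3

Use spins $y_u=2z_u-1$.

**Lemma 4.** Let $r=2$, $s=1/2$, $k\ge3$ and $\varphi=Jy_1y_2$, with $0<\theta=\tanh J\le1/\sqrt{k-1}$. If $(\tau,\varphi)$ is locally Gibbs, then $\langle y_1y_2,\tau\rangle\ge\theta$.

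*Proof.* By (7), $\mathbb EW\ge0$, so (2) remains true when $k$ is replaced by a larger real number. We may thus assume $(k-1)\theta^2=1$, with $\theta\le1/\sqrt2$.

Let $a,b,\rho$ be the means of $y_1,y_2,y_1y_2$ under $\nu$, so $\rho\ge ab$. Put $Z=1+\theta\rho$, $Y=1-\theta\rho$ and $b_\pm=(b\pm\rho)/(1\pm a)$. Since $T=\nu\cdot(1+\theta y_1y_2)/Z$, direct calculation gives
$$2m_1-1=\frac{a+\theta b}Z,\qquad B_1=2\operatorname{artanh}\theta b_+,\qquad A_1=2\operatorname{artanh}\theta b_-,$$
$$\operatorname{logit}m_1-A_1-B_1=2\operatorname{artanh}\frac{a-\theta b}Y,\qquad\langle y_1y_2,T\rangle-\theta=\frac{(1-\theta^2)\rho}Z.$$
Let $\chi$ be the sign of $a+\theta b$. The summand $u=1$ in (2) is $g(a,b)/Z$, where
$$g(a,b)=(a+\theta b)\Big[\operatorname{artanh}\frac{a-\theta b}Y-(k-2)\operatorname{artanh}\theta b_\chi\Big].$$
It suffices to prove
$$H(\rho):=2(k-2)\theta\rho+g(a,b)+g(b,a)\ge0,$$
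since (2) then gives $\mathbb E[\rho/Z]\ge0$.

At $\rho=ab$ the bracket equals $\operatorname{artanh}a-(k-1)\operatorname{artanh}\theta b$. Expanding in power series,
$$H(ab)=\sum_{j\ge1}\frac{(1-\theta^{2j})(a^{2j+2}+b^{2j+2})+\theta(1-\theta^{2j-2})(a^{2j+1}b+ab^{2j+1})}{2j+1}.$$
Each term is nonnegative, because $|a^{2j+1}b+ab^{2j+1}|\le a^{2j+2}+b^{2j+2}$.

It remains to show that $H'\ge0$ for $\rho\ge ab$, with $a,b$ fixed. We have
$$\frac{H'}\theta=\frac{a^2-\theta^2b^2}{Y^2-(a-\theta b)^2}+\frac{b^2-\theta^2a^2}{Y^2-(b-\theta a)^2}+(k-2)\big(2-Q(a,b)-Q(b,a)\big),$$
where
$$Q(a,b)=\frac{|a+\theta b|}{(1+\chi a)(1-\theta^2b_\chi^2)}.$$
Suppose without loss of generality that $|b|\ge|a|$. Then the second fraction has a nonnegative numerator and the smaller denominator. So the two fractions sum to at least $(1-\theta^2)(a^2+b^2)/Y^2$. Since $1-\theta^2=(k-2)\theta^2$, it is enough to show, for all $a,b$, that
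$$Q(a,b)\le1+\theta^2b^2/Y^2.\tag{16}$$

Flipping both spins, we may take $\chi=+$. Put $v=\theta b$, $t=\theta b_+\ge v$ and $M=(1+a)t=1+v-Y$. If $Q>1$, then $(1+a)t^2>1-v$, which forces $v>0$. In that case $0<t\le1/\sqrt2$, and
$$Q-1=\frac t{1-t^2}\Big(t-\frac{1-v}M\Big)\le1-\frac{\sqrt2(1-v)}M.$$
With $w=Y/v>0$, inequality (16) therefore follows from
$$(1+v-wv)(w^2-1)\le\sqrt2(1-v)w^2.$$
Both sides are affine in $v$, so we check the endpoints of $[0,1/\sqrt2]$. The case $v=0$ is clear. At $v=1/\sqrt2$ the inequality is equivalent to
$$w(w-\sqrt2)^2+(w^2-3w+1+\sqrt2)\ge0,$$
and the quadratic has negative discriminant. ∎

**Below the threshold.** Take $\zeta<\zeta'<1/\sqrt{k-1}$. In Lemma 2, let $\pi_t$ have spin correlation $t\zeta'$. Let $\mathcal K=\{Jy_1y_2:0\le J\le\bar J\}$, where $\tanh\bar J=1/\sqrt{k-1}$.

A critical pair with $J>0$ has $\langle y_1y_2,\tau\rangle\le t\zeta'$ by maximality. By Lemma 4, every critical pair thus has $J\le\operatorname{artanh}(t\zeta')<\bar J$. Maximality now gives $\langle y_1y_2,\tau\rangle\ge t\zeta'$. So Lemma 2 applies with $w(t)=\zeta'\operatorname{artanh}(t\zeta')$. Let $\zeta'\downarrow\zeta$ and use Lemma 1.

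**Above the threshold.** Let $c$ be even. The model of Appendix A is now the pairing model of a $k$-regular graph on the servers. For a sign vector $y$ with sum zero, let $S_j(y)$ be the average product of the end signs over non-backtracking walks of length $j$. Fix $j$ with $(j+1)(k-1)^{-j/2}<\zeta^j/3$.

By Friedman's theorem [15], with probability bounded below the graph is simple and its nontrivial eigenvalues are at most $2\sqrt{k-1}+o(1)$ in absolute value. Call this event $\mathcal G$. The averaging operator of the walks is a polynomial in the adjacency matrix. By its standard Chebyshev expression, this polynomial is bounded by $(j+1)(k-1)^{-j/2}$ on $[-2\sqrt{k-1},2\sqrt{k-1}]$. So on $\mathcal G$, every such $y$ has $S_j(y)\le\zeta^j/2$.

Now fix $y$ and condition on $L=(1+\zeta')n/4$, where $\zeta'\ge\zeta$. The pairing is then obtained from a fixed one by uniformly permuting the half-edges within each sign class. Exposing a walk step by step gives $\mathbb ES_j(y)=\zeta'^j+o(1)$. A transposition changes $S_j(y)$ by $O(1/n)$. By Azuma's inequality, $\mathcal G$ has conditional probability at most $e^{-\gamma n}$, with $\gamma>0$ independent of $\zeta'$.

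Together with (3), this gives
$$\mathbb E\big[1_{\mathcal G}\,\mathbb P(L\ge\alpha n)\big]\le e^{-n(I+\gamma)+o(n)}.$$
Hence some sequence of graphs in $\mathcal G$ has exponent at least $I+\gamma$. ∎

### G. Proof of Theorem 4

The probability of exactly $sc$ stragglers is $e^{-c\,\mathrm{KL}(s\|p)}$ up to a polynomial factor. Given their number, the stragglers are uniform. Summing the bound of Lemma 1 shows that a random assignment achieves at least the stated exponent.

For the converse, it suffices that Theorem 1 applies at a minimizing $s$. Put $\bar s=\alpha^{1/r}\ge p$ and $\Delta=\operatorname{logit}\bar s-\operatorname{logit}p$. We have $I(s,\alpha)=\infty$ for $s<\alpha$ and $I(s,\alpha)=0$ for $s\ge\bar s$. So a minimizer lies in $[\alpha,\bar s]\subseteq[p^r,\alpha_1^{1/r}]$. This interval fixes $s_0$, and hence $\varepsilon$.

By (1), minimality, and convexity of $\mathrm{KL}(\cdot\|p)$,
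$$2(\alpha-s^r)^2\le I(s,\alpha)\le\frac rk\,\Delta\,(\bar s-s)\le\frac{r\Delta}{k\alpha}(\alpha-s^r).$$
Thus $\alpha-s^r\le r\Delta/(2kp^r)$. This is at most $\varepsilon/\sqrt k$ when $\Delta\le\varepsilon'\sqrt k$ with $\varepsilon'=2p^r\varepsilon/r$. ∎
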